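# Weighted Cuts and the Error of Supermajority Sentiment Detection in Arbitrary Ferromagnetic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The members of a network hold binary sentiments drawn from a ferromagnetic Ising model without external influence. From noisy reports, an observer decides whether the average sentiment exceeds a threshold. Inside the phase transition interval, the free entropy density does not determine the error. We show that on every finite network the large deviations of the average sentiment are governed by a minimum cut problem, in which each edge is weighted by the responses of its endpoints to a weak influence. Our upper and lower bounds agree up to network-independent factors in the exponent, a small change of connection strength, and an explicit tolerance in the threshold. We apply this to bounded-degree vertex-transitive graphs whose balanced cut width $w_n$ grows faster than $\log n$. At every temperature below the critical temperature of the local limit, the worst error over any nondegenerate closed interval strictly inside the phase transition interval is $e^{-\Theta(w_n)}$, both for counting and for the optimal detector.

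## I. Introduction

A poll is hard to call when the true vote is close to the threshold. The accuracy of a poll therefore depends on how often the population comes near a tie. If connected people tend to agree, this is a question about the shape of their network.

Tong and Negi [1], [2] studied this question with an Ising prior. They showed that the error is exponentially small when the threshold lies outside the *phase transition interval*, whose endpoints are the one-sided derivatives of the free entropy density. Inside that interval the free entropy gives no information. This case includes majority detection in every ordered network without external influence. They handled the Star, Wheel and Complete graphs by explicit calculation. For the ordered Lattice they obtained convergence to zero, at low temperature and with a positive boundary condition.

The underlying problem is that of large deviations of the magnetization at phase coexistence. On $\mathbb Z^d$ these are of surface order, and even the constants are known [3]–[7]. The proofs rely on Euclidean coarse graining or on planarity. Exponential bounds are known for random regular graphs and, at low enough temperature, for expanders [8]; see also [9]. For independent percolation, recent work relates supercritical behavior to the geometry of transitive graphs [10], [11]. We know of no corresponding description of the Ising magnetization on general finite graphs.

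This paper addresses three questions:

- Which feature of an arbitrary network sets the probability of a near tie?
- When does that feature reduce to a combinatorial parameter of the graph?
- Can a detector that knows the network do much better than counting?

Let $m_i$ be the mean sentiment of member $i$ under a weak positive influence. Give a set $B$ the *cost* $\beta\sum_{i\in B,j\notin B}a_{ij}m_im_j$, where $\beta a_{ij}$ is the coupling of $i$ and $j$, and the *balance* $\frac1n(\sum_{i\notin B}m_i-\sum_{i\in B}m_i)$. Theorem 1 says that the values which the average sentiment approaches with probability $e^{-O(\Gamma)}$ are the balances of the sets of cost $O(\Gamma)$. It assumes nothing about degrees, symmetry or temperature. It has two qualifications. One direction evaluates the cost at a slightly smaller $\beta$. Also, values are matched within a tolerance, which is small when the average of the $m_i$ varies little between the parameters involved.

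On vertex-transitive graphs the cost is proportional to the number of cut edges. Under the assumptions in the abstract, this gives the order of the error exponent at all temperatures below critical, and counting attains that order. The lower bounds on the error hold for some threshold in a given window.

The starting points of the proof are the surface tension inequalities of Lebowitz and Pfister [12] and of Bricmont, Lebowitz and Pfister [13] on $\mathbb Z^d$. The first is also central to Severo's proof of slab percolation [14]. These inequalities compare prescribed boundary conditions, and a general finite network has neither a boundary nor boxes. We use its own large random clusters as boundaries, and we replace boxes by a bound on the number of essentially different cheap cuts.

Section II sets up the model. Section III proves the general results. Section IV applies them to several families of networks, and Section V concludes.

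## II. System Model

A network on $V=\{1,\dots,n\}$ is a symmetric array of weights $a_{ij}\ge0$ with $a_{ii}=0$. A graph has weights $0$ and $1$. The sentiments $\boldsymbol X\in\{-1,1\}^n$ have the law

$$
p(\boldsymbol x)=\frac1{Z(\beta,h)}\exp\Big(\beta\sum_{i<j}a_{ij}x_ix_j+h\sum_ix_i\Big).
$$

Here $\beta>0$ is the connection strength and $h$ is the external influence, or field. We also allow a vector $g$ of fields in place of $h$. Unless stated otherwise, $\boldsymbol X$ is drawn at $(\beta,0)$. Write $\overline X=\frac1n\sum_iX_i$.

### A. Supermajority Sentiment Detection

The observer sees $\boldsymbol Y$, obtained by flipping each $X_i$ independently with probability $p\in(0,1/2)$. For a threshold $S\in(-1,1)$, the target is $\operatorname{sign}(\overline X-S)$. Let $P_e(S)$ be the error probability of the counting detector $\operatorname{sign}(\overline Y-(1-2p)S)$ of [1]. Let $P_e^*(S)\le P_e(S)$ be that of the optimal detector, which knows the network and all parameters.

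### B. Responses and Weighted Cuts

The *response* $m_i(\beta,h)$ is the mean of $X_i$ at $(\beta,h)$, and $\overline m(\beta,h)$ is its average over $i$. The cost of $B\subseteq V$ is

$$
W_{\beta,h}(B)=\beta\sum_{i\in B,\ j\notin B}a_{ij}\,m_i(\beta,h)\,m_j(\beta,h).\tag{1}
$$

We often use the coarea identity: for weights $c_{ij}\ge0$ and a function $u$ on $V$, the sum $\sum_{i<j}c_{ij}|u_i-u_j|$ is the integral over $t$ of the weight of the edges leaving $\{u>t\}$.

### C. Known Properties of the Prior

The following facts hold for all couplings $J_{ij}\ge0$. Brackets denote expectation, and in this subsection $m_i=\langle X_i\rangle$. A pinned spin is a limit of large fields.

**Griffiths inequalities** [15]. For $g\ge0$, products of spins have nonnegative means and covariances. Their means are therefore nondecreasing in $J$ and $g$.

**GHS inequality** [16]. For $g\ge0$ we have $\partial^2m_i/\partial g_j\partial g_k\le0$. Hence multiplying $g$ by $s\in[0,1]$ multiplies $m_i$ by at least $s$. In a uniform field $h>0$ it gives $\operatorname{Var}\overline X\le1/(nh)$.

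It also shows that the mean $f(I)$ of a given spin, with the set $I$ pinned to $+1$, is a nondecreasing submodular function of $I$. If a random set $I$ contains each point of $D$ with probability at least $\tau$, then

$$
\mathbb Ef(I)\ge(1-\tau)f(\emptyset)+\tau f(D).\tag{2}
$$

To see this, order $D$ and bound $f(I)-f(\emptyset)$ below by $\sum_{j\in I\cap D}[f(D_{\le j})-f(D_{<j})]$.

**Lebowitz inequalities** [17], [18]. Let two models have the same couplings, and fields with $|g_i'|\le g_i$. Then $|m_i'|\le m_i$, and for every product $f$ of spins,

$$
\langle X_iX_j\rangle-\langle X_iX_j\rangle'\ \ge\ \big|\langle f\rangle\langle fX_iX_j\rangle'-\langle f\rangle'\langle fX_iX_j\rangle\big|,\tag{3}
$$

$$
\langle X_iX_j\rangle-\langle X_iX_j\rangle'\ \le\ m_im_j-m_i'm_j'\ \le\ 2m_im_j.\tag{4}
$$

Since (4) is less often quoted with unequal fields, we recall a proof. Take independent samples $X,X'$ of the two models and condition on the set $F$ where they agree. On $F$ and $F^c$ we get independent ferromagnets with fields $g+g'$ and $g-g'$. By Griffiths, the law of $F$ is log-supermodular, the conditional mean of $X_i+X_i'$ increases with $F$, and that of $X_j-X_j'$ decreases. The FKG inequality gives $\operatorname{Cov}(X_i+X_i',X_j-X_j')\le0$, which is (4).

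**Simon–Lieb inequality** (see [19]). In a uniform field $h\ge0$, every $v\in B$ satisfies
$m_v\le\sum_{i\in B}\langle X_vX_i\rangle_B\,(h+\sum_{j\notin B}J_{ij}m_j)$,
where $\langle\cdot\rangle_B$ is the zero-field model on $B$. Griffiths gives $m_v\langle X_vX_i\rangle_B\le m_i$, so

$$
m_v(\beta,h)^2\le W_{\beta,h}(B)+h|B|\qquad(v\in B).\tag{5}
$$

**Random-cluster representation** [20]. A set $\omega$ of open edges has weight $2^{k(\omega)}\prod_{e\in\omega}(e^{2J_e}-1)$, where $k(\omega)$ counts its clusters. Giving the clusters independent fair signs produces the Ising model. A field is a coupling to an extra *ghost* vertex, whose cluster gets the sign $+1$. Thus $m_i$ is the probability that $i$ is joined to the ghost.

This measure is positively associated, and it increases stochastically when couplings increase or vertices are identified. An edge is open with probability between $\tanh J_e$ and $1-e^{-2J_e}$, whatever the other edges do.

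We will split each edge into parallel *early* and *late* copies, with couplings $(1-s)J_e$ and $sJ_e$. This leaves the spin model unchanged. The early edges dominate the random-cluster measure with couplings $(1-s)J$.

## III. Error Performance of Supermajority Sentiment Detection

The main theorem follows from four lemmas. The first three show that a deviation of $\overline X$ comes from a cheap cut. The fourth shows that a cheap cut produces a deviation.

Throughout this section, fix $\varepsilon,\eta\in(0,1/2)$ and $h\ge0$, and put

$$
\beta'=(1-\varepsilon)\beta,\qquad s=\varepsilon/2,\qquad m_i=m_i(\beta',h),\qquad D=\{i:m_i\ge\eta\}.
$$

Write $m(F)=\sum_{i\in F}m_i$ and $\overline m=m(V)/n$. The balance of a set $B$ is

$$
b(B)=\frac{m(B^c)-m(B)}n.
$$

Given a real $N\ge1$, call a cluster *large* if it has at least $n/N$ vertices. There are at most $N$ large clusters.

We first show that large clusters rarely lose much of their mass. The argument is a variant of the sprinkling inequality of Grimmett and Piza [21].

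**Lemma 1.** *In the zero-field random-cluster model at $(1-s)\beta$, the large clusters cover fewer than $(\overline m-\eta)n$ vertices with probability at most $\exp(2hn-s\eta N)$.*

*Proof.* Call this decreasing event $E$, and assume it is nonempty. For $t\in[1-2s,1-s]$, let $\phi_t$ be the zero-field measure at $t\beta$, and set

$$
R(t)=\log\frac{Z(t\beta,h)}{Z(t\beta,0)\,\phi_t(E)}\ge0.
$$

Let $\omega$ be the non-ghost edges of a sample at $(t\beta,h)$, and let $\omega'$ have law $\phi_t(\cdot\mid E)$. By stochastic domination we can couple them so that $\omega'\subseteq\omega$. With $J_e=t\beta a_e$, differentiating the random-cluster weights gives

$$
tR'(t)=\sum_e\frac{2J_e}{1-e^{-2J_e}}\,\mathbb P(e\in\omega\setminus\omega')\ge\mathbb E|\omega\setminus\omega'|.
$$

Let $Q$ be the set of vertices joined to the ghost, and let $k$ count the open ghost edges. Then $\mathbb E|Q|\ge\overline mn$ and $\mathbb Ek\le2hn$. The set $Q$ is a union of at most $k+|\omega\setminus\omega'|$ clusters of $\omega'$. Since $\omega'\in E$,

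$$
|Q|\le(\overline m-\eta)n+\frac nN\big(k+|\omega\setminus\omega'|\big).
$$

Hence $R'(t)\ge\eta N-2hn$. Integrate over $t$ and use $Z(t\beta,h)\le e^{hn}Z(t\beta,0)$. ∎

Next we show that large clusters of opposite signs are separated by a cheap cut. Take the zero-field random-cluster model at $\beta$, split with parameter $s$. An *early cluster* is a cluster of the early edges.

**Lemma 2.** *Let $K\ge0$. The following holds except with probability $\exp(4N+2hn-2s^3K)$. Whenever the large early clusters are divided into two families whose unions $A^+$ and $A^-$ are not joined by any open path, there is a set $B$ with*

$$
A^-\subseteq B\subseteq V\setminus A^+,\qquad W_{\beta',h}(B)\le K.\tag{6}
$$

*Proof.* First fix disjoint sets $U^+,U^-$ with $k$ vertices in total, and let $A^\pm$ be the union of the early clusters meeting $U^\pm$. Let $E(U^+,U^-)$ be the event that $A^+$ and $A^-$ are not joined and no $B$ satisfies (6). We claim that

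$$
\mathbb P(E(U^+,U^-))\le2^k\exp(2hn-2s^3K).\tag{7}
$$

If either set is empty, then $B=\emptyset$ or $B=V$ satisfies (6). So assume both are nonempty.

Reveal $A=A^+\cup A^-$ and the early edges touching it. We may assume that $A^+$ and $A^-$ are disjoint and that no $B$ satisfies (6). The unrevealed edges form a random-cluster model in which each revealed cluster is contracted. Its couplings are $J_{ij}=\beta a_{ij}$ if $i,j\notin A$, and $J_{ij}=s\beta a_{ij}$ otherwise.

Contract $A^+$ and $A^-$ to one vertex each. This changes probabilities by a factor of at most $2^{k-2}$. The two vertices are then disconnected with probability $2Z^-/(Z^++Z^-)$, where $Z^\pm$ is the partition function with $A^+$ pinned to $+1$ and $A^-$ pinned to $\pm1$. It therefore suffices to prove $Z^-/Z^+\le\exp(2hn-2s^3K)$.

Add the field $h$ on $V\setminus A$ in both models, which changes the ratio by a factor of at most $e^{2hn}$. Multiply the couplings by $t\in[0,1]$, and let $R(t)$ be the resulting value of $\log(Z^+/Z^-)$. Then $R(0)=0$.

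Let $M_i^\pm$ be the spin means in the two models, and put $u_i=M_i^-/M_i^+$, with $0/0=0$. Inequality (3) with $f=X_i$ gives

$$
R'(t)\ge\sum_{i<j}J_{ij}M_i^+M_j^+|u_i-u_j|\ge0.
$$

Suppose $t\ge1-s$. In the $+$ model, the effective field at $i\notin A$ is at least $s(h+t\beta\sum_{j\in A}a_{ij})$. By GHS and Griffiths, $M_i^+\ge sm_i$. On $A$ we have $M_i^+=1$. Thus every pair satisfies

$$
J_{ij}M_i^+M_j^+\ge s^2\beta'a_{ij}m_im_j.
$$

Since $u=\pm1$ on $A^\pm$, each set $\{u\le z\}$ with $|z|<1$ contains $A^-$ and avoids $A^+$. Its cost therefore exceeds $K$. Coarea gives $R'(t)\ge2s^2K$, so $R(1)\ge2s^3K$. This proves (7).

Now suppose the conclusion of the lemma fails in a configuration with $k$ large early clusters. Choosing one vertex in each gives at least $(n/N)^k$ pairs $(U^+,U^-)$ for which $E(U^+,U^-)$ holds. The failure probability is thus at most

$$
\sum_k\binom nk2^k\Big(\frac Nn\Big)^k\,2^ke^{2hn-2s^3K}\le e^{4N+2hn-2s^3K}.\qquad∎
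$$

The set $B$ in Lemma 2 depends on the configuration, so we will need a union bound over cheap cuts. The next lemma provides it. Its proof uses ball growing, as in Leighton and Rao [22].

**Lemma 3.** *Let $K\ge hn$. There is a family $\mathcal F$ of at most $2^{1+17K/\eta^3}$ sets such that every $B$ with $W_{\beta',h}(B)\le K$ has some $B'\in\mathcal F$ with $|(B\triangle B')\cap D|\le\eta n$.*

*Proof.* Let $\mathcal F$ be a maximal family of sets of cost at most $K$, any two of which differ on more than $\eta n$ points of $D$. We only need to bound its size.

Let $\rho(i,j)$ be the fraction of members of $\mathcal F$ that separate $i$ from $j$. This is a pseudometric. With $c_{ij}=\beta'a_{ij}m_im_j$, it satisfies $\sum_{i<j}c_{ij}\rho(i,j)\le K$.

Put $r=\eta/8$. Choose a maximal set of centers $v_1,\dots,v_q\in D$ at pairwise distances greater than $2r$. The functions $f_k=(r-\rho(v_k,\cdot))_+$ have disjoint supports. Apply (5) to their level sets and integrate:

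$$
r\eta^2\le\sum_{i<j}c_{ij}|f_k(i)-f_k(j)|+h\sum_if_k(i).
$$

Summing over $k$ gives $qr\eta^2\le2K+hnr$. Hence $q\le17K/\eta^3$.

Assign each point of $D$ to a center within distance $2r$. On average, a member of $\mathcal F$ separates at most $2rn$ points from their centers. So at least half of the members separate at most $4rn=\eta n/2$ points. Two such members containing the same centers differ on at most $\eta n$ points of $D$, and are therefore equal. It follows that $|\mathcal F|\le2^{q+1}$. ∎

For the converse, we push the two sides of a cut in opposite directions. The push must be strong compared with the cost of the cut, and a strong push could itself raise that cost. We show that a push confined to $D$ raises it by only a bounded factor. The key step, (8), is an Ising analogue, with sprinkling, of the gluing inequality proposed for percolation by Kozma and Nitzan [23].

**Lemma 4.** *For $B\subseteq V$, let $Q=\sum_{D\setminus B}X_i-\sum_{D\cap B}X_i$. For every $\lambda\ge0$,*

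$$
\mathbb Ee^{\lambda Q}\ge\exp\Big(\lambda m(D)-hn-\frac{2W_{\beta,h}(B)}{(\varepsilon\eta)^2}\Big).
$$

*Proof.* Let $g=\lambda\mathbf 1_D$. We first show that

$$
m_i(\beta,g)\le\frac{m_i(\beta,h)}{\varepsilon\eta}\qquad\text{for all }i.\tag{8}
$$

Let $f(I)$ be the mean of $X_i$ at $(\beta,0)$ with $I$ pinned to $+1$. In the random-cluster model at $(\beta,h)$, split the non-ghost edges with parameter $\varepsilon$. Let $I$ be the set of vertices joined to the ghost by early edges and ghost edges. Each $j\in D$ lies in $I$ with probability at least $m_j\ge\eta$.

Given $I$, the model on $V\setminus I$ has couplings $\beta a$ and field $\varepsilon\beta\sum_{k\in I}a_{jk}$ at $j$. By GHS, the conditional mean of $X_i$ is at least $\varepsilon f(I)$. This also holds when $i\in I$. By (2),

$$
m_i(\beta,h)\ge\varepsilon\,\mathbb Ef(I)\ge\varepsilon\eta f(D)\ge\varepsilon\eta\,m_i(\beta,g),
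$$

which is (8).

Let $g'$ be $g$ with its sign reversed on $B$. Multiply the couplings between $B$ and $B^c$ by $t\in[0,1]$. At $t=0$, the fields $g$ and $g'$ give equal partition functions. Integrating (4) over $t$, and using Griffiths and (8), we get

$$
\log\frac{Z(\beta,g)}{Z(\beta,g')}\le\frac{2W_{\beta,h}(B)}{(\varepsilon\eta)^2}.
$$

Jensen's inequality gives

$$
Z(\beta,g)\ge e^{-hn}Z(\beta,g+h)\ge e^{-hn+\lambda m(D)}Z(\beta,h)\ge e^{-hn+\lambda m(D)}Z(\beta,0).
$$

The lemma follows, since $\mathbb Ee^{\lambda Q}=Z(\beta,g')/Z(\beta,0)$. ∎

We can now describe the large deviations of the average sentiment.

**Theorem 1.** *For $\varepsilon,\eta\in(0,1/2)$ there is a constant $\Lambda=\Lambda(\varepsilon,\eta)>1$ with the following property. Take any network, any $\beta>0$, any $h\ge0$ and any $\Gamma\ge\max\{1,hn\}$. With $\beta'=(1-\varepsilon)\beta$, put*

$$
\Delta=\overline m(\beta,\Lambda\Gamma/n)-\overline m(\beta',h),\qquad\delta=\eta+3\Delta.
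$$

*Let $\boldsymbol X$ be drawn at $(\beta,0)$.*

*(a) With probability greater than $1-e^{-\Gamma}$, there is a set $B$ with $W_{\beta',h}(B)\le\Lambda\Gamma$ and $|\overline X-b(B)|\le\delta$.*

*(b) Every set $B$ with $W_{\beta,h}(B)\le\Gamma$ satisfies $\mathbb P(|\overline X-b(B)|\le\delta)\ge e^{-\Lambda\Gamma}$.*

*Proof.* It suffices to obtain the tolerance $12\eta+3\Delta$ and then rescale $\eta$. Let $H=\Lambda\Gamma/n\ge h$. For every $F\subseteq V$, convexity of $\log Z$ and Griffiths give

$$
\mathbb E\exp\Big(H\sum_{i\in F}X_i\Big)\le\exp\Big(H\sum_{i\in F}m_i(\beta,H)\Big)\le e^{H(m(F)+\Delta n)}.\tag{9}
$$

For part (a), let $N=C_1\Gamma$ and $K=C_2\Gamma$, where $C_1,C_2\ge1$ are chosen below. Generate $\boldsymbol X$ from the split random-cluster model. Let $A$ be the union of the large early clusters. Let $L\supseteq A$ be the union of the large clusters of the whole configuration.

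Given the clusters $C$, the conditional mean of $\exp(H\sum_FX_i)$ is $\prod_C\cosh(H|C\cap F|)\ge2^{-N}e^{H|L\cap F|}$. By (9) and Markov's inequality, for each fixed $F$,

$$
|L\cap F|\le m(F)+(\Delta+\eta)n\tag{10}
$$

except with probability $2^Ne^{-\eta\Lambda\Gamma}$.

Take $\mathcal F$ from Lemma 3, and consider four events.

1. $|A|\ge(\overline m-\eta)n$. By Lemma 1 and domination, this fails with probability at most $e^{2\Gamma-s\eta N}$.
2. $|\sum_{i\notin L}X_i|\le\eta n$. The squared sizes of the clusters outside $L$ sum to at most $n^2/N$. By Hoeffding's inequality, this fails with probability at most $2e^{-\eta^2N/2}$.
3. The conclusion of Lemma 2. This fails with probability at most $e^{4N+2\Gamma-2s^3K}$.
4. Inequality (10) for $F=V$, and for $F=B'\cup D^c$ and $F=(B')^c\cup D^c$ with every $B'\in\mathcal F$. This fails with probability at most $(2|\mathcal F|+1)2^Ne^{-\eta\Lambda\Gamma}$.

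Choose $C_1$, then $C_2$, then $\Lambda\ge C_2$, so that each failure probability is below $e^{-\Gamma}/4$. These choices depend only on $\varepsilon$ and $\eta$.

Suppose all four events occur. Let $A^\pm$ be the part of $A$ with sentiment $\pm1$. These two sets are not joined, so some $B$ satisfies (6). Let $B'\in\mathcal F$ approximate $B$ as in Lemma 3. Since $m(D^c)\le\eta n$,

$$
|A^-|\le|L\cap B|\le|L\cap(B'\cup D^c)|+\eta n\le m(B)+(\Delta+4\eta)n.
$$

In the same way, $|A^+|\le m(B^c)+(\Delta+4\eta)n$.

The numbers $|A^+|-m(B^c)$ and $|A^-|-m(B)$ are thus each at most $(\Delta+4\eta)n$, and their sum is at least $-\eta n$. Hence

$$
\big||A^+|-|A^-|-nb(B)\big|\le(2\Delta+9\eta)n.
$$

We also have $|L\setminus A|\le(\Delta+2\eta)n$. Together with the second event, this gives $|\overline X-b(B)|\le3\Delta+12\eta$.

For part (b), let $C_3=1+2/(\varepsilon\eta)^2$ and $\lambda=(C_3+1)\Gamma/(\eta n)$. Lemma 4 gives $\mathbb Ee^{\lambda Q}\ge e^{\lambda m(D)-C_3\Gamma}$. The event $Q<m(D)-\eta n$ contributes at most half of this lower bound. Since $Q\le n$,

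$$
\mathbb P\big(Q\ge m(D)-\eta n\big)\ge\tfrac12e^{-C_3\Gamma-\lambda n}.
$$

By (9) and symmetry, $|\sum_FX_i|\le m(F)+(\Delta+\eta)n$ holds for the three sets $F=D\setminus B$, $D\cap B$ and $D^c$, except with probability $6e^{-\eta\Lambda\Gamma}$. If $\Lambda$ is large enough, these three bounds and $Q\ge m(D)-\eta n$ hold together with probability at least $e^{-\Lambda\Gamma}$.

In that case, the numbers

$$
\sum_{D\setminus B}X_i-m(D\setminus B)\qquad\text{and}\qquad-\sum_{D\cap B}X_i-m(D\cap B)
$$

are each at most $(\Delta+\eta)n$, and their sum is at least $-\eta n$. So they differ by at most $(2\Delta+3\eta)n$. In absolute value, the set $D^c$ contributes at most $(\Delta+2\eta)n$ to $n\overline X$ and at most $\eta n$ to $nb(B)$. Hence $|\overline X-b(B)|\le3\Delta+6\eta$. ∎

The detection bounds follow. Let $d_0=\min_i\sum_ja_{ij}$ be the smallest weighted degree.

**Theorem 2.** *In the setting of Theorem 1:*

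*(a) If every $B$ with $|b(B)-S|\le\delta+\eta$ has $W_{\beta',h}(B)>\Lambda\Gamma$, then*

$$
P_e(S)\le e^{-\Gamma}+e^{-(1-2p)^2\eta^2n/2}.
$$

*(b) If $W_{\beta,h}(B)\le\Gamma$, then some threshold $S$ with $|S-b(B)|\le\delta+1/n$ satisfies*

$$
P_e^*(S)\ge\frac{p\,e^{-2\beta d_0}}{2n+2}\,e^{-\Lambda\Gamma}.
$$

*Proof.* Both parts follow from Theorem 1 and two inequalities, valid for every $r>0$:

$$
P_e(S)\le\mathbb P(|\overline X-S|\le r)+e^{-(1-2p)^2r^2n/2},\tag{11}
$$

$$
\max_{|S'-S|\le r+1/n}P_e^*(S')\ge\frac{p\,e^{-2\beta d_0}}{2n+2}\,\mathbb P(|\overline X-S|\le r).\tag{12}
$$

Inequality (11) is Hoeffding's inequality given $\boldsymbol X$, as in [1].

For (12), let $v$ have weighted degree $d_0$. Some event $\{\sum_iX_i=k,\ X_v=\xi\}$ with $|k/n-S|\le r$ has probability at least $\mathbb P(|\overline X-S|\le r)/(2n+2)$. Flipping $X_v$ maps this event injectively to the other side of the threshold $S'=(k-\xi)/n$. It multiplies each joint probability of $(\boldsymbol X,\boldsymbol Y)$ by at least $pe^{-2\beta d_0}$. For every value of $\boldsymbol Y$, a detector is wrong on either the event or its image. Summing over $\boldsymbol Y$ proves (12). ∎

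For a sequence of networks, a simple condition makes $\Delta$ small. Define

$$
\mu_\beta=\lim_{H\downarrow0}\limsup_n\overline m(\beta,H).
$$

When the free entropy density $\psi=\lim_n\frac1n\log Z$ exists, $[-\mu_\beta,\mu_\beta]$ is the phase transition interval. Call a sequence $h_n\to0$ with $nh_n\ge1$ *selecting at $\beta$* if

$$
\lim_{\gamma\uparrow\beta}\liminf_n\overline m(\gamma,h_n)=\mu_\beta.
$$

Suppose $\psi$ exists and $\mu$ is left-continuous at $\beta$. By convexity and a diagonal argument, any $h_n$ that tends to zero slowly enough is then selecting. Since $\mu$ is monotone, left-continuity fails for at most countably many $\beta$.

For a fixed threshold $S$, and with $\min\emptyset=\infty$, put

$$
I_n(r)=nh_n+\min\big\{n,\ -\log\mathbb P(|\overline X-S|\le r)\big\},
$$

$$
K_n(\gamma,r)=nh_n+\min\Big\{n,\ \min_{B:\,|b(B)-S|\le r}W_{\gamma,h_n}(B)\Big\}.
$$

The balance $b$ is still computed at $(\beta',h_n)$.

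**Corollary 1.** *Let $h_n$ be selecting at $\beta$, and let $0<\eta<\min\{r,1/2\}$. For every $\beta'<\beta$ close enough to $\beta$, there are $c,C>0$ such that, for large $n$,*

$$
c\,K_n(\beta',r+\eta)\le I_n(r)\le C\,K_n(\beta,r-\eta).
$$

*Proof.* For $\beta'$ close to $\beta$ and a small fixed $H\le1$, we have $\overline m(\beta,H)-\overline m(\beta',h_n)\le\eta/6$ for large $n$. Apply Theorem 1 with $\eta/2$. Its tolerance is at most $\eta$ whenever $\Gamma\le Hn/\Lambda$.

For the first inequality, take $\Gamma=I_n(r)$. If $\Gamma\le Hn/\Lambda$, the event $|\overline X-S|\le r$ has probability at least $e^{-\Gamma}$, so it meets the event in part (a). For the second, take $\Gamma=K_n(\beta,r-\eta)$ and use part (b). In either case, if $\Gamma>Hn/\Lambda$ the inequality is immediate, because $I_n,K_n\le2n$. ∎

## IV. Network Examples

Corollary 1 leaves two tasks for a given family of networks: find a selecting sequence, and estimate the cuts. We write $\partial B$ for the set of edges leaving $B$, and $a(\partial B)$ for their total weight.

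### A. Expander graphs

Consider graphs of degree at most $d$ with $|\partial B|\ge\kappa|B|$ whenever $|B|\le n/2$, for fixed $d$ and $\kappa>0$. Their local structure is arbitrary.

**Proposition 1.** *Suppose $\psi$ exists for these graphs and $\mu$ is left-continuous at $\beta$. If $|S|<\mu_\beta$, then $\limsup_n\frac1n\log P_e(S)<0$.*

*Proof.* Let $\alpha=(\mu_\beta-|S|)/8$. Take a selecting sequence, and take $\beta'$ so close to $\beta$ that $\overline m\ge\mu_\beta-\alpha$ for large $n$. If $|b(B)-S|\le3\alpha$, then $m(B)$ and $m(B^c)$ are both at least $2\alpha n$. So each side contains at least $\alpha n$ vertices with $m_i\ge\alpha$.

By Menger's theorem, at least $\kappa\alpha n$ edge-disjoint paths join these two sets of vertices. At least half of them have length at most $\ell=d/(\kappa\alpha)$. By Griffiths, every vertex on such a path has $m_i\ge\alpha(\tanh\beta')^\ell$. Each path crosses $\partial B$, so $W_{\beta',h_n}(B)\ge cn$ for a constant $c>0$. Apply Corollary 1 with $r=2\alpha$ and $\eta=\alpha$, and then (11). ∎

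### B. Vertex-transitive graphs

In a vertex-transitive network all responses are equal, so the cost of $B$ is proportional to $a(\partial B)$. The main task is to show that a very weak influence is already selecting.

**Lemma 5.** *Consider vertex-transitive networks satisfying*

$$
a(\partial B)\ge\min\{\kappa|B|^{1/3},\rho_n\}\qquad(|B|\le n/2),\tag{13}
$$

*where $\kappa\in(0,1]$ is fixed and $\rho_n/\log n\to\infty$. Suppose $\liminf_n\overline m(\gamma_0,h)\ge\mu>0$ for every fixed $h>0$. Then $\liminf_n\overline m(\gamma,(\log n)/n)\ge\mu$ for every $\gamma>\gamma_0$.*

*Proof.* We show that a small increase in connection strength allows the field to be squared. Let $n$ be large, and put

$$
\xi=\xi(h)=\max\Big\{h^{1/16},\ 2\sqrt{\log(1/h)/\rho_n}\Big\}.
$$

We claim there is $h_*\in(0,1/2]$, depending only on $\kappa$ and $\mu$, with the following property. If $1/n\le h\le h_*$, $\xi\le1$ and $\overline m(\gamma,h)\ge\mu/2$, then

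$$
\overline m(\gamma+2\xi,h^2)^2\ge\overline m(\gamma,h)^2-3\xi-\frac1{nh^2}.\tag{14}
$$

Fix a vertex $o$. Let $G_{\gamma,h}(i)$ be the mean of $X_oX_i$ at $(\gamma,h)$, and let $q=\overline m(\gamma,h)^2$.

*Step 1: many vertices are correlated with $o$ at zero field.* This is a quantitative form of an argument of Lebowitz [17]. The function $\log[Z(\cdot,h)/Z(\cdot,0)]$ takes values in $[0,hn]$. So its derivative is at most $hn/\xi$ at some $\gamma_1\in[\gamma,\gamma+\xi]$.

At $\gamma_1$, let $d_{ij}$ be the increase in the mean of $X_iX_j$ caused by the field. By transitivity, $\sum_ja_{ij}d_{ij}\le2h/\xi$ for each $i$. Put $u=G_{\gamma_1,0}/G_{\gamma_1,h}$. Since $G_{\gamma_1,h}\ge q$, inequality (3) with $f=X_oX_i$ gives $|u_i-u_j|\le d_{ij}/q^2$.

Let $F=\{u>1-\xi\}$, and note that $u_o=1$. If $|F|\le n/2$, coarea over the levels in $(1-\xi,1)$ and (13) give $\kappa\xi\le2h|F|/(\xi q^2)$. Define

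$$
k=\frac{\kappa\xi^2q^2}{2h}\le\frac{\xi n}2.
$$

Whether or not $|F|\le n/2$, we conclude that $|F|\ge k$. On $F$ we have $G_{\gamma_1,0}>q-\xi$.

*Step 2: a much weaker field extends this correlation to almost all vertices.* Differentiate (3), with $f=X_i$, in the field at $o$. In a positive uniform field this gives
$\operatorname{Cov}(X_o,X_iX_j)\ge\overline m\,|G(i)-G(j)|$. Therefore

$$
\partial_\gamma\log\overline m\ge\sum_{i<j}a_{ij}|G(i)-G(j)|.
$$

At field $h^2$ we have $1\ge\overline m\ge\tanh h^2\ge h^3$. So the right side is at most $3\log(1/h)/\xi$ at some $\gamma_2\in[\gamma+\xi,\gamma+2\xi]$. Write $G=G_{\gamma_2,h^2}$. By coarea, some $t\in[q-2\xi,q-\xi]$ satisfies

$$
a(\partial\{G>t\})\le\frac{3\log(1/h)}{\xi^2}<\min\{\kappa k^{1/3},\rho_n\}.
$$

The last inequality holds for small $h_*$, because $\xi^2\rho_n\ge4\log(1/h)$ and $\xi^2k^{1/3}\ge c(\kappa,\mu)h^{-1/6}$.

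By Griffiths, $\{G>t\}$ contains $F$. By (13), its complement has fewer than $k$ vertices. Hence the mean of $\overline X^2$ at $(\gamma_2,h^2)$, which is the average of $G$, is at least $q-3\xi$. The variance of $\overline X$ is at most $1/(nh^2)$, and (14) follows.

*Step 3: iteration.* Fix a small $h_0\le h_*$. Let $h^{(j)}=((\log n)/n)^{2^{-j}}$, and let $j_*$ be the largest index with $h^{(j)}\le h_0$. Then $h^{(j_*)}>h_0^2$, so $\overline m(\gamma_0,h^{(j_*)})\ge\mu-o(1)$. Apply (14) for $j=j_*,\dots,1$ in turn. We have

$$
\sum_{j=1}^{j_*}\xi(h^{(j)})\le\sum_{l\ge0}h_0^{2^l/16}+O\Big(\sqrt{\frac{\log n}{\rho_n}}\Big),\qquad
\sum_{j=0}^{j_*-1}\frac1{nh^{(j)}}\le\frac2{\log n}.
$$

Both sums are arbitrarily small when $h_0$ is small and $n$ is large. The conditions of (14) therefore hold at every step, and the lemma follows. ∎

We also need to know that one balanced cut yields comparable cuts of every approximate size.

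**Lemma 6.** *Let $\alpha,\zeta\in(0,1/2]$. In a connected vertex-transitive graph of degree $d$ with $n\ge1/\zeta$, let $\alpha n\le|F|\le(1-\alpha)n$. Then $V$ can be partitioned into cells of size at most $\zeta n$, with at most $C(\alpha,\zeta,d)|\partial F|$ edges between cells.*

*Proof.* Put $r=\alpha\zeta^2/8$. If $|\partial F|\ge rn/2$, use singletons.

Otherwise, let $\rho(i,j)$ be the probability that the image of $F$ under a uniform automorphism separates $i$ and $j$. This is an invariant pseudometric whose sum over edges is $|\partial F|$. Every edge orbit has at least $n/2$ edges, so every edge has $\rho$-length less than $r$.

The average of $\rho(o,\cdot)$ is at least $\alpha$. Along a path from $o$ to a farthest vertex, we can thus find at least $\alpha/(4r)$ vertices at pairwise distances at least $3r$. Their balls of radius $r$ are disjoint. By invariance, every ball of radius $r$ has at most $4rn/\alpha=\zeta^2n/2$ vertices.

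Take $\ell$ independent images of $F$, where $(1-r)^\ell\le\zeta^2/2$, and partition $V$ by membership in them. The expected sum of the squared cell sizes is at most $\zeta^2n^2$. Some outcome therefore has all cells of size at most $\zeta n$. It cuts at most $\ell|\partial F|$ edges. ∎

Now let $G_n$ be connected vertex-transitive graphs of fixed degree $d$ that converge locally to an infinite graph $G$. This means that their balls of each fixed radius are eventually isomorphic to those of $G$. Let $m^*(\beta)$ be the zero-field plus-state magnetization of $G$, and let $\beta_c=\inf\{\beta:m^*(\beta)>0\}$. Define the *balanced cut width*

$$
w_n=\min\{|\partial B|:\ n/3\le|B|\le2n/3\}.
$$

**Proposition 2.** *Suppose $w_n/\log n\to\infty$ and $\beta>\beta_c$. For every closed interval $T\subset(-m^*(\beta),m^*(\beta))$ of positive length, each of*

$$
\mathbb P(\overline X\in T),\qquad\sup_{S\in T}P_e(S),\qquad\sup_{S\in T}P_e^*(S)
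$$

*is $e^{-\Theta(w_n)}$.*

*Proof.* We first verify (13). Let $B$ be connected, with $|B|\le n/2$, and let $k\le|\partial B|$ count its outside neighbors. If the diameter of $G_n$ is less than $31(k+1)^2$, the Babai–Szegedy bound $|B|\le k(\operatorname{diam}G_n+1)$ gives $|B|\le124k^3$; see [24, Theorem 1.11].

Otherwise a theorem of DeVos and Mohar [24, Theorem 1.9] leaves two possibilities. The first is $|B|\le2k^3+k^2$. The second is that $V$ splits into cyclically ordered blocks of equal size $x$, with edges joining only blocks at distance at most $y$, where $xy\le k/2$. In that case an arc of half the blocks shows that $w_n\le dk$.

Thus $|\partial B|\ge\min\{|B|^{1/3}/5,\ w_n/d\}$. Summing over components extends this to disconnected $B$.

Next we show that $h_n=(\log n)/n$ is selecting. Comparison with plus boundary conditions on balls gives $\mu_\beta\le m^*(\beta)$. For the other direction we use a concavity argument, as in [8]. Fix $\gamma$ and $h>0$. Let $M_R$ be the mean of the central spin in the ball of radius $R$ in $G$, with free boundary, at $(\gamma,h)$. In the ball of radius $R+1$, condition on the ghost edges at the outer sphere. Each is open with probability at least $\tau=\tanh h$, so (2) gives

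$$
M_{R+1}\ge(1-\tau)M_R+\tau m^*(\gamma).
$$

Hence $\liminf_n\overline m(\gamma,h)\ge\lim_RM_R\ge m^*(\gamma)$.

As a limit of finite transitive graphs, $G$ is transitive and unimodular. The function $m^*$ is then continuous on $(\beta_c,\infty)$, by Raoufi [25] if $G$ is amenable and by Hutchcroft [26] otherwise. Lemma 5 now shows that $\mu_\beta=m^*(\beta)$ and that $h_n$ is selecting.

Write $T=[S-r,S+r]$. Take $\eta$ small and $\beta'$ close to $\beta$. Then $b(B)=\overline m\,(1-2|B|/n)$, with $\overline m$ close to $m^*(\beta)$. So any $B$ with $|b(B)-S|\le r+\eta$ has density bounded away from $0$ and $1$. Applying Lemma 6 to $B$ gives $|\partial B|\ge cw_n$. Conversely, applying Lemma 6 to a set attaining $w_n$ gives a union of cells $B$ with $|b(B)-S|\le r-\eta$ and $|\partial B|\le Cw_n$.

We have $nh_n=o(w_n)$ and $w_n\le dn$. Also, every configuration has probability at least $e^{-O(n)}$. Corollary 1 therefore gives $-\log\mathbb P(\overline X\in T)=\Theta(w_n)$. The bounds on the errors follow from (11) and (12), used with a slightly larger and a slightly smaller interval. ∎

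In particular, majority detection has error at most $e^{-cw_n}$ for every $\beta>\beta_c$. Knowing the network improves the worst-case exponent over $T$ by at most a constant factor. The conclusion also survives any external influence $g$ with $\sum_i|g_i|=o(w_n)$, since this changes all probabilities by a factor $e^{o(w_n)}$.

### C. Lattice and Hypercube graphs

On the torus $(\mathbb Z/L)^d$ with $d\ge2$, Proposition 2 recovers the classical surface order $L^{d-1}$. On the $L\times\ell$ torus with $\log L\ll\ell\le L$, the order is $\ell$.

Some logarithmic condition on the width is necessary. If $\ell\le(\log L)/(4\beta)$, each cross-section of $\ell$ edges is closed with conditional probability at least $L^{-1/2}$. With high probability all clusters then have size $o(n)$, so $\overline X\to0$ in probability.

The Hypercube gives a different order. Let $n=2^d$, and give each edge the weight $1/d$. Its free entropy density is that of the Complete graph [27]. So for $\beta>1$, the value $\mu_\beta$ is the positive solution of $\mu=\tanh(\beta\mu)$.

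**Proposition 3.** *On the Hypercube with $\beta>1$, let $T\subset(-\mu_\beta,\mu_\beta)$ be a closed interval of positive length. Then the three quantities in Proposition 2 are $e^{-\Theta(n/\log n)}$.*

*Proof.* The edge-isoperimetric inequality gives $a(\partial B)\ge|B|\log_2(n/|B|)/d$. This implies (13) for large $n$, with $\kappa=1/2$ and $\rho_n=n$. By Lemma 5, $(\log n)/n$ is selecting.

The same inequality shows that sets of density bounded away from $0$ and $1$ have $a(\partial B)\ge cn/d$. Sets determined by the first $j$ coordinates realize every density in $2^{-j}\mathbb Z\cap[0,1]$, and they have $a(\partial B)\le jn/d$. Apply Corollary 1, (11) and (12) as before. ∎

The Hypercube and the Complete graph thus share a free entropy density, but their error exponents inside the phase transition interval have orders $n/\log n$ and $n$ respectively.

## V. Conclusion

On every finite ferromagnetic network, we bounded the large deviations of the average sentiment from both sides by cuts weighted with the members' responses to a weak influence. This describes the detection error in the range where the free entropy density gives no information. On bounded-degree vertex-transitive graphs of superlogarithmic balanced cut width, that width is the order of the exponent at all temperatures below critical.

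The general bounds use two nearby connection strengths and a tolerance that involves $\Delta$. The lower bounds on the error concern some threshold in a window. Exact constants, and matching lower bounds at a prescribed threshold, are not obtained here.
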